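# When Do the Subnetworks of an ELM Network Determine the Whole Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu et al. showed that the output weight of an extreme learning machine (ELM) is a linear transformation of the output weights of its subnetworks. Their transformation is computed from the training data. We ask what the trained subnetworks determine once the data are gone. Consider a network with $m$ hidden neurons and $n$ training samples, and its subnetworks with at most $K$ neurons. First, the subnetwork weights always determine the whole weight if and only if $K\ge\min(n+1,m)$, and $m^3$ adaptively chosen subnetworks suffice. Second, if the subnetwork weights are known to finite precision, the fraction of their digits that can be recovered lies asymptotically between $\frac2\pi\arcsin\sqrt p$ and $\sqrt p$, where $p=(K-n)/(m-n)$. Third, linear rules need much larger subnetworks. For $n\le m/2$ their error drops from trivial to negligible at $K=2\sqrt{n(m-n)}\pm O(\sqrt{m\log m})$.

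## I. Introduction

Large models are often trained in pieces, and the trained pieces are often kept longer, or shared more widely, than the data behind them. It is therefore useful to know how much the pieces say about the model that joint training would have produced.

The ELM [1] is a natural setting for this question. Its hidden layer is random and frozen, so the network and each of its subnetworks are trained by ridge regression. Tu et al. [2] split the hidden layer into two parts, with optimal weights $W_1$ and $W_2$, and proved that the whole optimal weight is $W=Z\,[W_1;W_2]$. From this they derived hierarchical and incremental training algorithms. However, $Z$ is built from the Gram matrix of the entire hidden layer. Their theorem thus leaves open how much of $W$ is contained in the subnetwork weights themselves.

Several lines of work combine small regressions. LeJeune et al. [3] and Patil and LeJeune [4] showed that plain averages behave asymptotically like ridge regression with a different penalty. Ruben et al. [5] showed, at the level of deterministic equivalents, that a tuned network beats an ensemble of the same total size. Liu and Schäfer [6] cancel low-order bias terms by combining sketches of the samples with fixed coefficients. Exact identities go back to Leamer and Chamberlain [7], who wrote a ridge estimate as an average of all subset regressions. They include the determinantal averaging of Dereziński and Mahoney [8] and the formula of Mutný et al. [9]. Like $Z$, the weights in these identities are computed from the data. We know of no work that characterizes what an arbitrary rule can recover from the subnetwork weights alone.

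We answer this question in three forms. Theorem 1 gives the exact subnetwork size needed for recovery. Theorem 2 determines, up to a factor $\pi/2$, the exponent with which recovery is stable. Theorem 3 locates the size at which a data-independent analogue of $Z$ begins to exist. Theorems 1 and 3 assume nothing about the distribution or the conditioning of the data.

Section II fixes notation, and Section III states and proves the theorems. Section IV gives two applications, Section V gives examples, and Section VI concludes.

## II. A Brief Review of ELM Networks and Their Subnetworks

Let $H\in\mathbb R^{n\times m}$ be the hidden layer matrix. Its column $h_j$ lists the outputs of neuron $j$ on the $n$ samples. Let $y\in\mathbb R^n$ be the target; several outputs can be treated one at a time. Training minimizes $\|Hw-y\|^2+\lambda\|w\|^2$, with the same $\lambda>0$ for every subnetwork. By rescaling $H$, $w$ and $y$, we assume that $\lambda=1$ and $\|y\|\le1$. Norms are Euclidean or spectral.

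A *network* is any such pair $(H,y)$. The algebra of [2] holds in this generality. It is also realized by ELMs: for linearly independent inputs, every real $H$ arises from tanh neurons when the original $\lambda$ is small enough.

Put $A=H^TH$, $G=I+A$ and $b=H^Ty$. For $S\subseteq[m]=\{1,\dots,m\}$, a subscript $S$ denotes restriction to the neurons in $S$. The weight $W^S\in\mathbb R^m$ of subnetwork $S$ is zero outside $S$, and on $S$ it equals

$$G_S^{-1}b_S=H_S^T(I+H_SH_S^T)^{-1}y. \tag{1}$$

The whole weight is $W=W^{[m]}$. We have $\|W^S\|\le1/2$, and the normal equations read

$$(GW^S-b)_i=0\qquad(i\in S). \tag{2}$$

For every positive definite $D$ we have $H(A+D)^{-1}H^T\preceq I$, and hence

$$b^T(A+D)^{-1}b\le1. \tag{3}$$

The *effective dimension* of the network is $\operatorname{tr}(AG^{-1})=m-\operatorname{tr}G^{-1}$. It is at most $n$. We write $\mathbf e_j$ for the standard unit vectors.

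## III. Recovering an ELM Network from Its Subnetworks

### A. Exact Recovery

**Theorem 1:** *Let $m>n\ge1$. There is an algorithm that requests $W^S$ for at most $m^3$ sets with $|S|\le n+1$, has no other access to the network, and returns $W$ exactly. On the other hand, there are two networks with different $W$ whose weights $W^S$ agree for all $|S|\le n$.*

The idea is that all subnetworks containing neuron $i$ satisfy the $i$th normal equation, and so does their affine hull. We find a few such subnetworks whose affine hull contains $W$.

Fix $i$. Put $R=(I+h_ih_i^T)^{-1/2}$, $\tilde h_j=Rh_j$ for $j\ne i$, and $\tilde h_0=\tilde y=Ry$. Eliminating $w_i$ from the normal equations shows the following. For $T\not\ni i$, deleting coordinate $i$ of $W^{T\cup\{i\}}$ gives the subnetwork weight $\tilde W^T$ of $(\tilde H,\tilde y)$.

Form a graph on $\{0\}\cup([m]\setminus\{i\})$ in which $j$ and $k$ are adjacent when $\tilde h_j^T\tilde h_k\neq0$. Let $0=j_0,j_1,\dots,j_l$ be an induced path. Let $j$ be a further vertex that is adjacent to none of $j_0,\dots,j_{l-1}$. For $T=\{j_1,\dots,j_l,j\}$, the matrix $\tilde G_T$ is tridiagonal and $\tilde b_T$ vanishes after its first entry. Cramer's rule gives

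$$\tilde W^T_j=\pm\frac{\tilde h_{j_l}^T\tilde h_j}{\det\tilde G_T}\prod_{a=1}^{l}\tilde h_{j_{a-1}}^T\tilde h_{j_a}.$$

One request therefore tests whether $j$ is adjacent to $j_l$.

Breadth-first search from $0$ needs only tests of this kind. Its tree paths are shortest paths, hence induced, and an undiscovered vertex is adjacent to no previously processed vertex.

For an induced path, the matrix $(\tilde h_{j_{a-1}}^T\tilde h_{j_c})_{a,c=1}^l$ is triangular with nonzero diagonal, so $l\le n$. Vertices at depth $n$ therefore need not be processed. Every test has $l\le n-1$ and uses $l+2\le n+1$ neurons. Including $W^{\{i\}}$, the search makes at most $m^2$ requests.

Let $J$ be the set of discovered neurons, and let $T_j$ be the set whose test discovered $j$. The vectors $\tilde W^{T_j}$, in order of discovery, form a triangular basis of $\mathbb R^J$. Moreover $\tilde W\in\mathbb R^J$, because $\tilde b$ vanishes outside $J$ and $\tilde G$ does not couple $J$ to its complement.

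Let $\mathcal A_i$ be the affine hull of $W^{\{i\}}$ and the vectors $W^{T_j\cup\{i\}}$. Since $\tilde W^\emptyset=0$, some point of $\mathcal A_i$ agrees with $W$ outside coordinate $i$. By (2), every point of $\mathcal A_i$ satisfies $(Gw-b)_i=0$. Since $G_{ii}>0$, that point is $W$.

A point lying in every $\mathcal A_i$ satisfies $Gw=b$. Hence

$$\mathcal A_1\cap\dots\cap\mathcal A_m=\{W\}, \tag{4}$$

and the algorithm finds this point by linear algebra.

For the second claim, let $A_0$ be an $n\times n$ positive definite tridiagonal matrix with nonzero entries next to the diagonal. For small $c>0$, take the two networks

$$\big(A_0^{1/2},\ cA_0^{-1/2}\mathbf e_1\big),\qquad\big((I+2A_0)^{1/2},\ 2c(I+2A_0)^{-1/2}\mathbf e_1\big).$$

In each, add a copy of neuron $n$ as neuron $n+1$. Pad with zero neurons, which affect nothing. On the first $n+1$ neurons, the second network has

$$b'=2b,\qquad G'=2G+\mathbf e_n\mathbf e_{n+1}^T+\mathbf e_{n+1}\mathbf e_n^T.$$

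Let $S\subset[n+1]$ with $|S|\le n$. If $S$ misses one of the two copies, then $G'_S=2G_S$ and the weights agree. Otherwise $S$ misses some $j<n$. This disconnects both copies from the target, so $W^S$ vanishes on them and also solves the primed system.

In the whole network, $W_n=W_{n+1}$ by symmetry. If these entries were zero, normal equations $n,n-1,\dots,2$ would force $W=0$, contradicting $b\ne0$. Hence $G'W\ne b'$. $\square$

### B. Recovery from Weights of Finite Precision

The algorithm above relies on exact zero tests. Suppose now that a rule receives only vectors $U^S$ with

$$\|U^S-W^S\|\le e^{-t}\qquad(|S|\le K). \tag{5}$$

**Theorem 2:** *(a) Let $t\ge2$ and $d+1+\sqrt{2Kt}<K\le m$, and put*

$$p=\frac{K-d-1-\sqrt{2Kt}}{m-d},\qquad \alpha=\frac2\pi\arcsin\sqrt p .$$

*For each $\chi\ge1$, there is a rule that maps data (5) to a vector $\hat W$ with*

$$\|\hat W-W\|\le11\,\chi\sqrt m\;t\,e^{-\alpha t}$$

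*for every network with effective dimension at most $d$ and $\|G\|\le\chi$.*

*(b) Let $m\to\infty$ with $n/m\to\delta$ and $K/m\to\rho$, where $0\le\delta<\rho<1$. Suppose that $t/\log m\to\infty$ and $t/n\to0$, and fix $C\ge3$. Let $\mathcal E$ be the infimum, over all rules using (5), of the worst-case error on networks with $\|G\|\le m^C$. Then, with $p_*=(\rho-\delta)/(1-\delta)$,*

$$\frac2\pi\arcsin\sqrt{p_*}-o(1)\ \le\ \frac{\log(1/\mathcal E)}{t}\ \le\ \sqrt{p_*}+o(1).$$

The proof rests on the following lemma. It says that an affine relation nearly satisfied by the small subnetworks is nearly satisfied by the whole network.

**Lemma 1:** *Let $t,d,K,p,\alpha$ be as in (a), and let the network have effective dimension at most $d$. Fix a neuron $i$ and a function $\ell(w)=u^Tw-\beta$ with $\|u\|\le1$ and $|\beta|\le1$. If $|\ell(W^S)|\le2e^{-t}$ whenever $i\in S$ and $|S|\le K$, then $|\ell(W)|\le11\,te^{-\alpha t}$.*

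We first apply determinantal averaging [8] to the neurons. For a diagonal matrix $X$, consider the system $(I+XA)w=Xb$. The entry $X_{jj}$ occurs only in row $j$, so the determinant and the numerators in Cramer's rule are affine in each $X_{jj}$. When $X$ is the indicator matrix of $S$, the determinant is $\det G_S$ and the solution is $W^S$.

Now take $X_{ii}=1$ and $X_{jj}=x\in(0,p]$ for $j\ne i$. Multilinear interpolation gives

$$(A+X^{-1})^{-1}b=\sum_S\nu(S)W^S,\qquad \nu(S)=\frac{\det G_S}{\det(I+XA)}\prod_{j\in S}X_{jj}\prod_{j\notin S}(1-X_{jj}).$$

Here $\nu$ is a probability distribution on the sets containing $i$.

Next we show that $\nu$ favors small sets. Put $Q=X^{1/2}GX^{1/2}$ and $M=I-X+Q=I+X^{1/2}AX^{1/2}$. For $\xi\ge1$,

$$\sum_S\nu(S)\xi^{|S|}=\frac{\det(I-X+\xi Q)}{\det M}\le\exp\big((\xi-1)\operatorname{tr}M^{-1}Q\big).$$

The matrix $X^{1/2}AX^{1/2}$ has the same eigenvalues as $A^{1/2}XA^{1/2}\preceq A$. Hence $\operatorname{tr}M^{-1}\ge m-d$. Since also $(M^{-1})_{ii}\le1$,

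$$\operatorname{tr}M^{-1}Q=m-\operatorname{tr}\big(M^{-1}(I-X)\big)\le m-(1-x)(m-d-1)\le\mu,$$

where $\mu=K-\sqrt{2Kt}$. Markov's inequality with $\xi=K/\mu$ gives

$$\nu(|S|>K)\le e^{K-\mu}(\mu/K)^K\le e^{-(K-\mu)^2/(2K)}=e^{-t}.$$

Since $|\ell(W^S)|\le2$ for every $S$, we obtain

$$\big|\ell\big((A+X^{-1})^{-1}b\big)\big|\le4e^{-t}\qquad(0<x\le p). \tag{6}$$

It remains to continue (6) analytically to $x=1$. For $\operatorname{Re}z>0$, let $D(z)$ be diagonal with entry $1$ at $i$ and $z^2$ elsewhere, and put $B=A+D(|z|)$. The Hermitian part of $\bar z(A+D(z))$ is $(\operatorname{Re}z)B$. Thus $w(z)=(A+D(z))^{-1}b$ is analytic, and (3) gives

$$(\operatorname{Re}z)\,w^*Bw\le|z|\,|w^*b|\le|z|\,(w^*Bw)^{1/2}.$$

Since $B\succeq\min(1,|z|^2)I$, it follows that $\|w(z)\|\le\max(1,|z|)/\operatorname{Re}z$.

The function $g(z)=\ell(w(z))/(1+z)$ therefore satisfies $|g|\le2t$ on the half-plane $\operatorname{Re}z>1/t$. By (6), it satisfies $|g|\le2e^{-t}$ on the ray $[1/q,\infty)$, where $q=\sqrt p$.

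The map $\zeta=(1-1/t)/(z-1/t)$ sends this half-plane to $\operatorname{Re}\zeta>0$ and fixes $1$. It sends the ray to $(0,\zeta_0]$, where $\zeta_0=(1-1/t)q/(1-q/t)$. The further map $\sqrt{\zeta^2-\zeta_0^2}$ opens this slit into an interval of the imaginary axis. It shows that the harmonic measure of the slit at $1$ is $\omega=\frac2\pi\arcsin\zeta_0$. Now

$$\tan^2\frac{\pi\omega}2=\frac{(1-1/t)^2q^2}{(1-q)(1+q-2q/t)}\ge(1-1/t)^2\tan^2\frac{\pi\alpha}2,$$

so concavity of the arctangent gives $\omega\ge(1-1/t)\alpha$.

The two-constants theorem [10] states the following. If an analytic function is bounded by $M_1$ on a domain, and by $M_0\le M_1$ on a boundary part of harmonic measure $\omega$ at a point, then its modulus at that point is at most $M_0^\omega M_1^{1-\omega}$. Hence

$$|\ell(W)|=2|g(1)|\le4te^{-\omega t}\le4e\,te^{-\alpha t}.$$

This proves Lemma 1.

We now prove (a). The rule finds any symmetric $G'$ and vector $b'$ that satisfy the convex constraints

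$$I\preceq G'\preceq\chi I,\qquad\|b'\|\le\chi,\qquad|(G'U^S-b')_i|\le\chi e^{-t}\quad(i\in S,\ |S|\le K).$$

It returns $\hat W=G'^{-1}b'$. The constraints are feasible, because $(G,b)$ satisfies them. For each $i$, Lemma 1 applies to $\ell(w)=(G'w-b')_i/\chi$. Therefore

$$\|W-\hat W\|\le\|G'W-b'\|\le11\chi\sqrt m\,te^{-\alpha t}.$$

Taking $d=n$ gives the left inequality in (b).

For the right inequality we build a chain along which the target signal decays. Index the samples by $0,\dots,N$, where $N=n-1$, and let $y=\mathbf e_0$. Put

$$L=\lceil\sqrt{tn}\,\rceil,\qquad r=\Big\lfloor\frac{m-n}L\Big\rfloor,\qquad p'=\frac{K-n+L}{rL}.$$

Then $t=o(L)$, $L=o(n)$ and $p'\to p_*$.

Let $\gamma(c)=\operatorname{arccosh}(1+\frac1{2c})$. Since $\gamma'(c)=-1/(c\sqrt{4c+1})$, this function is decreasing and convex. Also $\gamma(c)\sim c^{-1/2}$ as $c\to\infty$. Define $\kappa$ by $L\gamma(\kappa p')=t$. Then $\kappa\to\infty$, $\kappa\le N^2$ for large $m$, and

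$$L\kappa^{-1/2}\sim t\sqrt{p_*}. \tag{7}$$

The hidden layer consists of the following neurons, padded with zeros:

- one neuron $N(\mathbf e_{a-1}-\mathbf e_a)$ for each $1\le a\le N-L$;
- $r$ copies of $\sqrt{\kappa/r}\,(\mathbf e_{a-1}-\mathbf e_a)$ for each $N-L<a\le N$;
- one probe neuron $\pm\mathbf e_N$.

The two signs give two networks, both with $\|G\|\le2+4N^2\le m^3$. Their subnetwork weights differ only in the sign of the probe's weight. If $S$ contains the probe, then by (1) this weight is $\pm v_N$, where

$$\Big(I+\mathbf e_N\mathbf e_N^T+\sum_{a=1}^Nc_a(\mathbf e_{a-1}-\mathbf e_a)(\mathbf e_{a-1}-\mathbf e_a)^T\Big)v=\mathbf e_0. \tag{8}$$

Here $c_a$ is the sum of the squared scale factors of the neurons of $S$ on link $a$.

Suppose first that $|S|\le K$. If some $c_a=0$, then $v_N=0$. Otherwise $S$ contains all $N-L$ single neurons as well as the probe, so the last $L$ values $c_a$ have mean at most $\kappa p'$.

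We use exponential weights, following Combes and Thomas [11]. Put $\phi_a=\sum_{1\le k\le a}\gamma(c_k)$ and $f_a=e^{\phi_a}v_a$. Taking the inner product of (8) with $(e^{2\phi_a}v_a)_a$ gives

$$f_0=\sum_{a=0}^Nf_a^2+f_N^2+\sum_{a=1}^N\big(c_a(f_{a-1}-f_a)^2-f_{a-1}f_a\big)\ge\tfrac12f_0^2+\tfrac32f_N^2.$$

Hence $|f_N|\le1$. Jensen's inequality gives $\phi_N\ge L\gamma(\kappa p')=t$, so $|v_N|\le e^{-t}$. Replacing the probe's weight by zero in every small subnetwork thus produces data that satisfy (5) for both networks.

Now let $S=[m]$. Put $c_0=N^2$, so that the sequence $c_a$ is nonincreasing, and let $F_a=v_N+\sum_{k\ge a}v_k$. Summing rows of (8) gives

$$F_0=1,\qquad v_{a-1}=v_a+F_a/c_a,\qquad F_{a-1}=F_a+v_{a-1}.$$

Consequently $E_a=\max(|v_a|,|F_a|/\sqrt{c_a})$ satisfies $E_{a-1}\le(1+c_a^{-1/2}+c_a^{-1})E_a$. Iterating,

$$1/N\le E_0\le2|v_N|\exp\big(2+L\kappa^{-1/2}+L\kappa^{-1}\big).$$

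By (7) and $\log N=o(t)$, we get $|v_N|\ge e^{-(\sqrt{p_*}+o(1))t}$. Given the common data, any rule errs by at least $|v_N|$ on one of the two networks. $\square$

### C. Recovery by a Linear Rule

The rules above are nonlinear. The direct analogue of the formula in [2] is a sum $\sum_{|S|\le K}Z_SW^S$ whose matrices $Z_S$ do not depend on the network. Its best worst-case error is

$$\mathcal E_{\rm lin}=\inf_{(Z_S)}\ \sup_{(H,y)}\Big\|\sum_{|S|\le K}Z_SW^S-W\Big\|.$$

Returning zero shows that $\mathcal E_{\rm lin}\le1/2$.

**Theorem 3:** *Let $1\le n\le m/2$, $1\le K\le m$ and $K_*=2\sqrt{n(m-n)}$. Suppose that $s=|K-K_*|/\sqrt m$ is at least $7$.*

*(a) If $K>K_*$, then $\mathcal E_{\rm lin}\le2(m+1)e^{-s^2/32}$. This is achieved by scalars $Z_S$ that depend on $S$ only through $|S|$.*

*(b) If $K<K_*$, then $\mathcal E_{\rm lin}\ge\frac12-2\sqrt m\,e^{-s^2/32}$.*

We reduce both parts to polynomial approximation, as in the approximate inclusion–exclusion of Linial and Nisan [12] and Sherstov [13]. The order $\sqrt{n(m-n)}$ is that of Paturi's degree bound for threshold functions [14]. The curve $K=K_*$ appears in Rakhmanov's work on polynomials bounded at equispaced points [15]. The new step is that ridge regression with arbitrary data reduces to this problem.

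**Lemma 2:** *Let $r=n+1$. Suppose that a polynomial $P$ of degree at most $K$ vanishes at $0,\dots,r-1$, has $P(r)=1$, and has $|P|\le\theta$ at $r+1,\dots,m$. Then a rule with scalar coefficients depending only on $|S|$ has error at most $(m+1)\theta$.*

To see this, fix $u\in\mathbb R^m$ and put $f(S)=u_S^TG_S^{-1}u_S$. This is the maximum of $2u^Tw-w^TGw$ over $w$ supported on $S$, so $0\le f(S)\le f([m])$. Expanding in principal minors,

$$f(S)\det G_S=\det(G_S+u_Su_S^T)-\det G_S=\sum_{B\subseteq S}a_B .$$

Here $a_B=\det(A_B+u_Bu_B^T)-\det A_B\ge0$, and $a_B=0$ for $|B|>r$.

For a standard complex Gaussian vector $g\in\mathbb C^n$,

$$\frac1{\det G_S}=\mathbb E\prod_{j\in S}e^{-|h_j^Tg|^2}=\Pr(V\cap S=\emptyset).$$

The random set $V$ is defined by including each $j$ independently, given $g$, with probability $1-e^{-|h_j^Tg|^2}$. Thus $f$ is a nonnegative combination of indicators $\mathbf 1[B\subseteq S,\ V\cap S=\emptyset]$, with $B$ and $V$ disjoint and $|B|\le r$.

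If $|B|<r$, split the indicator in two by adding an unused index either to $B$ or to $V$. If no unused index remains, the indicator vanishes whenever $|S|\ge r$. On such sets we may therefore assume that every term has $|B|=r$.

Group the terms by $\tau=|B\cup V|$. For $k\ge r$, the mean of $f$ over the sets of size $k$ takes the form

$$\bar f_k=\sum_{\tau=r}^m\beta_\tau\varphi_k(\tau),\qquad\varphi_k(\tau)=\binom\tau r\binom{m-\tau}{k-r}\Big/\binom mk,$$

where the $\beta_\tau\ge0$ do not depend on $k$. Taking $k=m$ gives $\beta_r=f([m])$.

The identity $\binom mk^{-1}=(m+1)\int_0^1x^k(1-x)^{m-k}dx$ gives $\sum_{k=r}^m\varphi_k(\tau)=\frac{m+1}{\tau+1}\ge1$. Hence

$$\sum_\tau\beta_\tau\le\sum_{k=r}^m\bar f_k\le(m+1)f([m]).$$

The polynomial $\varphi_k$ has degree $k$ and vanishes at $0,\dots,r-1$. We can therefore write $P=\sum_{k=r}^Kc_k\varphi_k$, and then

$$\Big|\sum_kc_k\bar f_k-f([m])\Big|=\Big|\sum_{\tau>r}\beta_\tau P(\tau)\Big|\le(m+1)\theta\,u^TG^{-1}u .$$

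Set $Z_S=c_{|S|}/\binom m{|S|}$ for $r\le|S|\le K$, and $Z_S=0$ otherwise. Let $\Gamma=\sum_SZ_SG_S^{-1}$, with each inverse padded by zeros. The last inequality holds for all $u$, so $\|G^{1/2}\Gamma G^{1/2}-I\|\le(m+1)\theta$. The rule returns $\Gamma b$. Since $\|G^{-1/2}\|\le1$, and $\|G^{-1/2}b\|\le1$ by (3), Lemma 2 follows.

For the polynomial estimates we use the classical difference operator of the discrete Chebyshev polynomials. Let $\mathcal D_m$ be the Laplacian of the path $0,1,\dots,m$ with weight $\epsilon_\tau=\tau(m+1-\tau)$ on the edge $\{\tau-1,\tau\}$:

$$(\mathcal D_mf)(\tau)=\epsilon_\tau\big(f(\tau)-f(\tau-1)\big)+\epsilon_{\tau+1}\big(f(\tau)-f(\tau+1)\big).$$

It is symmetric, and it maps $\tau^k$ to $k(k+1)\tau^k$ plus terms of lower degree. Its eigenvectors are thus polynomials of degrees $k=0,\dots,m$, with eigenvalues $k(k+1)$.

Put $\Delta=|K^2-K_*^2|$. Then

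$$\Delta\ge s\sqrt m\max(K,K_*)\ge s^2m\ge49m. \tag{9}$$

We now prove (a). Let $j=\lfloor\Delta/(8m)\rfloor-2$, so that $j\ge\Delta/(16m)$. If $f$ is supported on $\{0,\dots,r\}$, then computing $\mathcal D_m^jf$ involves only edges with $\tau\le r+j$.

We have $\epsilon_\tau\le K_*^2/4+n$ for $\tau\le n$, and $\epsilon_{\tau+1}-\epsilon_\tau\le m$ for all $\tau$. These edges therefore have weight at most $K_*^2/4+(j+2)m$. A path Laplacian has norm at most four times its largest weight, so

$$\|\mathcal D_m^jf\|\le(K^2-\Delta/2)^j\|f\|.$$

Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $K$. The remaining eigenvalues exceed $K^2$, so (9) gives

$$\|(I-\Pi)f\|\le\Big(1-\frac\Delta{2K^2}\Big)^j\|f\|\le\sigma\|f\|,\qquad\sigma=e^{-s^2/32}<\tfrac14 .$$

The principal submatrix of $\Pi$ on $\{0,\dots,r\}$ thus has all eigenvalues at least $1-\sigma^2$. We can choose $f$ supported there, with $\|f\|\le2$, such that $P=\Pi f$ takes the values $0,\dots,0,1$ at $0,\dots,r$. For $\tau>r$,

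$$|P(\tau)|=|((I-\Pi)f)(\tau)|\le2\sigma.$$

Lemma 2 now gives (a).

For (b), note that $K_*>7\sqrt m$ forces $n\ge2$. Take a unit vector $y$ and vectors $\psi_1,\dots,\psi_m\in y^\perp$ of which any $n-1$ are independent. For $T\subseteq[m-1]$ and a number $R>0$, define a network by

$$h_j=R^2\psi_j\ \ (j\in T),\qquad h_m=y+R\psi_m,$$

with all other neurons zero.

If $m\notin S$, then $W^S=0$. Otherwise let $\Psi$ have the columns $\psi_j$ for $j\in S\cap T$, and put

$$\eta=R^2\psi_m^T(I+R^4\Psi\Psi^T)^{-1}\psi_m.$$

Minimizing over the weights other than $w_m$ leaves the objective $(w_m-1)^2+(1+\eta)w_m^2$. Hence $W^S_m=1/(2+\eta)$, and the other weights have squared norm at most $\eta/(2+\eta)^2$.

As $R\to\infty$, we have $\eta\to0$ if $|S\cap T|\ge n-1$, and $\eta\to\infty$ otherwise. Therefore

$$W^S\to\tfrac12\,\mathbf 1\big[m\in S,\ |S\cap T|\ge n-1\big]\,\mathbf e_m .$$

Suppose that a linear rule has error $\varepsilon\le1/2$, and define

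$$\Phi(T)=\sum_{S\ni m,\ |S|\le K}(Z_S)_{mm}\,\mathbf 1\big[|S\cap T|\ge n-1\big].$$

Then $\Phi(T)=0$ for $|T|<n-1$. The limit above gives $|\Phi(T)-1|\le2\varepsilon$ for $|T|\ge n-1$.

Each term of $\Phi$ depends on at most $K-1$ of the membership variables of $T$. By Minsky–Papert symmetrization [16], the mean of $\Phi$ over the sets of size $\tau$ is a polynomial $P(\tau)$ of degree at most $K-1$. It vanishes at $0,\dots,n-2$ and has $P(n-1)\ge1-2\varepsilon$. As a vector indexed by $0,\dots,m-1$, it has $\|P\|\le2\sqrt m$.

Let $j=\lfloor\Delta/(8m)\rfloor$, so that $\Delta/(16m)\le j\le n/2$. Let $q$ be the monic Chebyshev polynomial of degree $j$ for $[0,K^2]$, whose maximum modulus there is $2(K^2/4)^j$. The vector $P$ is a combination of eigenvectors of $\mathcal D_{m-1}$ with eigenvalues in this interval. Hence

$$\|q(\mathcal D_{m-1})P\|\le4\sqrt m\,(K^2/4)^j .$$

On the other hand, $\mathcal D_{m-1}$ is tridiagonal and $P$ vanishes below $n-1$. It follows that

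$$\big(q(\mathcal D_{m-1})P\big)(n-1-j)=(-1)^jP(n-1)\prod_{\tau=n-j}^{n-1}\tau(m-\tau).$$

Every factor satisfies $4\tau(m-\tau)\ge K_*^2-4jm\ge K^2+\Delta/2$. Using (9), we conclude that

$$1-2\varepsilon\le4\sqrt m\Big(\frac{K^2}{K^2+\Delta/2}\Big)^j\le4\sqrt m\,e^{-j\Delta/(2K_*^2)}\le4\sqrt m\,e^{-s^2/32}.\qquad\square$$

## IV. Applications of the Theorems

### A. Judging a Neuron from Small Subnetworks

Suppose that neuron $i$ has weight within $e^{-t}$ of a number $\beta$ in every subnetwork of size at most $K$ that contains it. With the parameters of Theorem 2(a), Lemma 1 for $u=\mathbf e_i$ gives

$$|W_i-\beta|\le11\,te^{-\alpha t}.$$

No bound on $\|G\|$ is needed. For $\beta=0$, this says that a neuron which is negligible in all small subnetworks also has a small weight in the whole network. The probe neuron of Section III-B shows that, in the regime of Theorem 2(b), the exponent cannot be improved by more than a factor $\pi/2$.

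### B. Sigmoid Networks with Many Samples

Theorem 2(a) depends on the effective dimension, so it is also useful when $n>m$. Consider sigmoid neurons with input weights and biases in $[-1,1]$, and inputs in $[-1,1]^D$ for a fixed $D$. Let $\lambda$ be the original ridge parameter, and assume that $n/\lambda$ is polynomially bounded in $m$.

The sigmoid is analytic near $[-D-1,D+1]$, so polynomials of degree $k$ approximate it there with error $O(e^{-ck})$ for some $c>0$. The rescaled $H$ thus differs from a matrix of rank at most $\binom{k+D}D$ by a matrix with squared Frobenius norm $O(e^{-2ck}nm/\lambda)$. By the Eckart–Young theorem, the effective dimension is at most the sum of these two quantities. Taking $k$ to be a large multiple of $\log m$ gives $d=O(\log^Dm)$. Also $\|G\|\le1+nm/\lambda$.

For $K/m\to\rho\in(0,1)$ and $\log m\ll t\ll m$, the recovery error is therefore at most

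$$\exp\Big(-\Big(\frac2\pi\arcsin\sqrt\rho-o(1)\Big)t\Big).$$

This holds for every draw of the hidden layer. In particular, the subnetworks of at most half size determine $W$ to asymptotically at least half as many digits as they carry.

## V. Worked Examples

We report no experiments, but the following cases can be checked by hand. Let $n=1$ and $y=1$.

The networks $H=(2,2)$ and $H=(\frac12,\frac12)$ both give weight $\frac25$ to each neuron trained alone. Their whole weights are $(\frac29,\frac29)$ and $(\frac13,\frac13)$. Thus $K=n$ does not suffice.

For $H=(1,1,1)$, single neurons have weight $\frac12$ and pairs have weights $(\frac13,\frac13)$. The hull $\mathcal A_1$ passes through $(\frac12,0,0)$, $(\frac13,\frac13,0)$ and $(\frac13,0,\frac13)$, so it is the plane $2w_1+w_2+w_3=1$. The three planes in (4) meet at $W=(\frac14,\frac14,\frac14)$.

Table I evaluates the theorems for large networks with $n=m/10$, where $K_*=0.6m$.

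**Table I.** Recovery as $m\to\infty$ with $n=m/10$.

| $K/m$ | Exact recovery | Fraction of digits recovered | Limit of $\mathcal E_{\rm lin}$ |
|---|---|---|---|
| 0.1 | no | not covered by Theorem 2 | 1/2 |
| 0.325 | yes | between 1/3 and 1/2 | 1/2 |
| 0.55 | yes | between 1/2 and 0.71 | 1/2 |
| 0.775 | yes | between 2/3 and 0.87 | 0 |

## VI. Conclusions

We have shown that the trained subnetworks of an ELM determine the whole network, without the data, as soon as they may contain one more neuron than there are samples. The number of digits that survive recovery follows a square-root law. A fixed linear transformation works only from the larger size $2\sqrt{n(m-n)}$, so between these two sizes recovery must be nonlinear.

Three questions remain open. The two exponents in Theorem 2 differ by a factor of up to $\pi/2$, and we do not know the exact one. The rules in Theorems 2 and 3 may use exponentially many subnetworks, and a stable version of the polynomial algorithm in Theorem 1 would be valuable. Finally, our lower bounds use worst-case hidden layers, and typical random layers may allow better recovery.

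## References

[1] G.-B. Huang, Q.-Y. Zhu and C.-K. Siew, "Extreme learning machine: theory and applications," *Neurocomputing*, vol. 70, 2006.

[2] E. Tu, G. Zhang, L. Rachmawati, E. Rajabally and G.-B. Huang, "A theoretical study of the relationship between whole an ELM network and its subnetworks," arXiv:1610.09608, 2016.

[3] D. LeJeune, H. Javadi and R. G. Baraniuk, "The implicit regularization of ordinary least squares ensembles," arXiv:1910.04743, 2019.

[4] P. Patil and D. LeJeune, "Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning," arXiv:2310.04357, 2023.

[5] B. S. Ruben, W. L. Tong, H. T. Chaudhry and C. Pehlevan, "No free lunch from random feature ensembles," arXiv:2412.05418, 2024.

[6] Y. Liu and F. Schäfer, "Debiasing sketched ridge regression: a functional estimation perspective," arXiv:2611.41765, 2026.

[7] E. E. Leamer and G. Chamberlain, "A Bayesian interpretation of pretesting," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

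[8] M. Dereziński and M. W. Mahoney, "Distributed estimation of the inverse Hessian by determinantal averaging," arXiv:1905.11546, 2019.

[9] M. Mutný, M. Dereziński and A. Krause, "Convergence analysis of block coordinate algorithms with determinantal sampling," arXiv:1910.11561, 2019.

[10] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995, Section 4.3.

[11] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[12] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[13] A. A. Sherstov, "Approximate inclusion-exclusion for arbitrary symmetric functions," *Comput. Complexity*, vol. 18, 2009.

[14] R. Paturi, "On the degree of polynomials that approximate symmetric Boolean functions," in *Proc. STOC*, 1992.

[15] E. A. Rakhmanov, "Bounds for polynomials with a unit discrete norm," *Ann. of Math.*, vol. 165, 2007.

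[16] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.
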